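# Uniform Distribution of the Roots of All Eigenstates of Randomly Perturbed Spin Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state of a spin $N/2$ is determined by the $N$ roots of its $SU(2)$ polynomial. Bogomolny, Bohigas and Leboeuf modelled chaotic eigenstates by Gaussian vectors and proved that the mean density of roots is then uniform on the sphere. We prove asymptotic uniformity for the true eigenstates of randomly perturbed systems, for all of them at once. Multiply any unitary operator by independent random phases in the eigenbases of two non-parallel spin components, with densities at most $e^L$, where $\log(N+1)\le L\le N$. For large $N$, with probability at least $1-e^{-L}$, the roots of every eigenvector can be spread into the uniform measure by displacements $O(\sqrt{L\log\log N/N})$. This is optimal up to the factor $\sqrt{\log\log N}$, and $L=o(N)$ is exactly the condition that guarantees equidistribution. For a kicked top with kick angle in $(0,\pi)$ and a fixed generic $C^\infty$ torsion, all eigenstates have displacement $O(N^{-1/2}\sqrt{\log N}\log\log N)$, which is nearly the mean distance between roots. No classical ergodicity is assumed. The same bound holds for generic smooth perturbations of bounded time-independent Hamiltonians, where equidistribution can fail for a whole ball of analytic perturbations.

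## 1 Introduction

In the coherent-state representation, a state of a spin $N/2$ is a polynomial of degree $N$ whose roots are points of the classical phase space, a sphere. Leboeuf and Voros [2] observed that the roots of eigenstates gather on curves for integrable systems and fill the phase space for chaotic ones. Bogomolny, Bohigas and Leboeuf [1, §4.1] gave the second observation the form of an ergodicity theorem: if the amplitudes of the state are independent standard complex Gaussians, the mean density of roots is exactly uniform. The Gaussian hypothesis is borrowed from random matrix theory. For the eigenstates of an actual system, the kicked top, the evidence in [1] is numerical.

Our purpose is to remove this hypothesis. We treat the eigenvectors themselves, and we replace the mean density by an almost optimal estimate for each of them.

Later work has followed two lines. For independent amplitudes much is known, including the Gaussian correlation functions [3] and global and local universality [4, 5]. These results do not apply to eigenvectors, whose amplitudes are dependent.

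For eigenvectors, Nonnenmacher and Voros [6] and Shiffman and Zelditch [7] showed that equidistribution of the mass implies equidistribution of the roots. This covers a density-one family of eigenstates of a quantized ergodic map. Assuming decay of correlations, Chang and Zelditch [8] reached discs of radius $(\log N)^{-\gamma}$, $\gamma<1/6$, again for a density-one family. More is known in special systems. For cat maps there are explicit crystalline eigenstates [9], mass equidistribution on some polynomial scales in arithmetic cases [10], and full support of all semiclassical measures [11]. The zeros of all Hecke cusp forms of level one equidistribute [12, 13], down to a logarithmic scale [14]. Small random perturbations have also been used to enforce equidistribution of the mass [15], but they are general operators rather than potentials. We know of no earlier result that places the roots of all eigenstates of a fixed Hamiltonian on a scale close to the Planck length $N^{-1/2}$.

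In Section 2 we measure the uniformity of the roots by a transport distance and reduce its estimation to a weak lower bound on the wave function.

Section 3 contains the main theorem. It concerns an arbitrary unitary operator, or a Hermitian operator of moderate norm, perturbed by weak disorder that is diagonal along two axes. The main new step is an inequality between the amplitudes of an eigenvector and its reduced resolvent. Together with an uncertainty principle, it spreads a lower bound from one amplitude to all of them in $O(\log\log N)$ steps.

In Section 4 the disorder comes from smooth random potentials chosen once, independently of $N$. This gives the theorem for generic smooth kicked tops, including tops arbitrarily close to the one in [1]. The top with exactly quadratic torsion is not covered. We also show that, for time-independent Hamiltonians, "smooth" cannot be replaced by "analytic".

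The longer proofs are in the appendices.

## 2 Some General Properties of $SU(2)$ Polynomials

Put $n=N+1$. Let $\vec S$ be the spin-$N/2$ operators on $\mathbb C^n$, with standard basis $S_ze_k=(k-N/2)e_k$, $0\le k\le N$. As in [1], $\vec J=\hbar\vec S$ with $\hbar^{-2}=\frac N2(\frac N2+1)$. Scalar products are linear in the second argument. To $\psi=\sum a_ke_k$ we attach

$$\psi(z)=\sum_{k=0}^N\binom Nk^{1/2}a_kz^k,\qquad h_\psi(z)=\frac{|\psi(z)|}{(1+|z|^2)^{N/2}}.\tag{2.1}$$

We identify $z=\cot(\vartheta/2)e^{i\varphi}$ with a point of the unit sphere, whose normalized area is $\sigma$ and whose Laplacian is $\Delta$. For $\psi\ne0$ there are $N$ roots $z_1,\dots,z_N$, counting multiplicities and roots at infinity. The following facts are standard.

(i) $h_\psi\le\|\psi\|$ and $\int h_\psi^2\,d\sigma=\|\psi\|^2/n$.

(ii) A rotation $Q\in SU(2)$ acts on vectors and on the sphere, and $h_{Q\psi}(Qz)=h_\psi(z)$.

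(iii) For $F\in C^2$, the Poincaré–Lelong formula gives

$$\sum_jF(z_j)-N\int F\,d\sigma=2\int\log h_\psi\;\Delta F\,d\sigma.\tag{2.2}$$

Define the *displacement* $\mathcal W(\psi)$ as the infimum of the $r$ for which $\sigma=\frac1N\sum_j\sigma_j$, where each $\sigma_j$ is a probability measure supported within distance $r$ of $z_j$. This is the $L^\infty$ transport distance between the roots and $\sigma$. Since $N$ caps of radius $r$ must cover the sphere, every state has $\mathcal W\ge2/\sqrt N$.

A bound on $\mathcal W$ controls the roots everywhere. Comparing a cap $\mathcal B$ of radius $\rho$ with the concentric caps of radii $\rho\pm\mathcal W$ gives

$$\big|\#\{j:z_j\in\mathcal B\}-N\sigma(\mathcal B)\big|\le CN\,\mathcal W\,(\rho+\mathcal W).\tag{2.3}$$

In the same way, no circle carries more than $CN\mathcal W$ roots.

**Lemma 1.** *Let $\|\psi\|=1$ and $\delta>0$. Suppose that every closed cap of radius $\delta$ contains a point where $h_\psi\ge e^{-N\delta^2}$. Then, with an absolute constant $C$,*

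$$\mathcal W(\psi)\le C\delta,\qquad\Big|\sum_jF(z_j)-N\int F\,d\sigma\Big|\le CN\delta^2\sup|\Delta F|\quad(F\in C^2).$$

The proof is in Appendix A. The potential theory is that of [6, 7], and it is noted in [8] that only lower bounds on the mass matter. The idea of bounding a transport distance by a smoothed potential is due to Sodin and Tsirelson [16].

## 3 Eigenstates in the Presence of Weak Disorder

### 3.1 A theorem concerning all the eigenstates

Fix an angle $\mu\in(0,\pi)$ and put $R=e^{-i\mu S_x}$. The vectors $f_k=Re_k$ diagonalize a second spin component, $\tilde J=RJ_zR^{-1}$. For real random variables $\omega_k,\tilde\omega_k$ let

$$\Omega=\sum_k\omega_k|e_k\rangle\langle e_k|,\qquad\tilde\Omega=\sum_k\tilde\omega_k|f_k\rangle\langle f_k|.$$

Given any deterministic unitary $U_0$ or Hermitian $H_0$, consider

$$U=e^{-i\tilde\Omega}\,U_0\,e^{-i\Omega},\qquad H=H_0+\Omega+\tilde\Omega.\tag{3.1}$$

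**Theorem 1.** *There are constants $C,N_0$ and a function $\varepsilon(s)$ tending to $0$ as $s\to0$, all depending only on $\mu$, with the following property. Let $N\ge N_0$ and $\log n\le L\le N$. Suppose that the $2n$ variables $\omega_k,\tilde\omega_k$ are independent, with densities bounded by $e^L$ (in the case of $U$, after reduction modulo $2\pi$).*

*Then, outside an event of probability at most $e^{-L}$, the spectrum of $U$ is simple and every eigenvector $\psi$ satisfies*

$$\mathcal W(\psi)\le C\sqrt{\frac{L\log\log N}{N}},\tag{3.2}$$

$$\mathcal W(\psi)\le\varepsilon(L/N),\tag{3.3}$$

$$\Big|\sum_jF(z_j)-N\int F\,d\sigma\Big|\le CL\log\log N\,\sup|\Delta F|\quad\text{for all }F\in C^2.\tag{3.4}$$

*Outside an event of probability at most $e^{-L}$, the same conclusions hold for $H$ whenever $\|H\|\le e^L$.*

For instance, phases uniform on $[0,N^{-100}]$ give $\mathcal W\le C\sqrt{\log N\log\log N/N}$ for every eigenvector, whatever $U_0$ may be.

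If $U_0$ is drawn independently from Haar measure, the eigenvectors of $U$ are normalized Gaussian vectors, so the ensemble of [1] is a particular case. The exact uniformity of the mean density at finite $N$, proved in [1] for that ensemble, is not claimed in general.

Theorem 1 cannot be obtained from equidistribution of the mass, which is false in this generality. For $H_0=J_z$ and disorder of size $N^{-100}$, the eigenvectors are close in norm to the $e_k$.

### 3.2 An inequality between the amplitudes

From now on $N$ is large and, unless stated otherwise, $C$ denotes constants depending only on $\mu$.

Choose a maximal $N^{-1/2}$-separated set $\mathcal N$ on the sphere. For each $\zeta\in\mathcal N$ choose a rotation $R_\zeta$ taking $z=0$ to $\zeta$. Let $\mathcal V$ consist of all the vectors $e_k$, $f_k$ and $R_\zeta e_k$. Since $|\mathcal N|\le CN$, we have $|\mathcal V|\le n^3$. For a given unit vector $\psi$ write

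$$m(v)=|\langle v,\psi\rangle|,\qquad K=e^{12L},\qquad\tau_*=e^{-n^2}.$$

We call $\psi$ *$L$-regular* if there is an operator $M$ such that $M+M^*$ is a multiple of the identity,

$$\|My\|=\|M^*y\|\ge\|y\|/K\quad\text{for all }y,\tag{3.5}$$

and, for all $v\in\mathcal V$ and all $k$,

$$\begin{aligned}|\langle v,M^*e_k\rangle|\,m(e_k)&\le K\,m(v)&&\text{if }m(e_k)\ge\tau_*,\\ |\langle v,Mf_k\rangle|\,m(f_k)&\le K\,m(v)&&\text{if }m(f_k)\ge\tau_*.\end{aligned}\tag{3.6}$$

**Proposition 1.** *Under the hypotheses of Theorem 1, outside an event of probability at most $e^{-L}$, the spectrum is simple and every unit eigenvector is $L$-regular (for $H$, provided that $\|H\|\le e^L$).*

Here $M$ is essentially the reduced resolvent. The inequalities (3.6) express that an amplitude is seldom much smaller than its derivative with respect to one of the random variables. The proof, in Appendix B, uses rank-one spectral averaging as in [18].

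**Proposition 2.** *Let $\log n\le L\le N$.*

*(a) Every $L$-regular vector satisfies $m(v)\ge e^{-CL\log\log N}$ for all $v\in\mathcal V$.*

*(b) Along any sequence of $L$-regular vectors with $L/N\to0$, one has $\mathcal W(\psi)\to0$.*

This statement is deterministic and is proved in Appendix C.

*Proof of Theorem 1.* By (ii), $h_\psi(\zeta)=m(R_\zeta e_0)$ for $\zeta\in\mathcal N$. Every closed cap of radius $N^{-1/2}$ meets $\mathcal N$. By Propositions 1 and 2(a), Lemma 1 therefore applies with $N\delta^2=CL\log\log N$. This gives (3.2) and (3.4).

For (3.3), let $\varepsilon(s)$ be the supremum of $\mathcal W$ over all $L$-regular vectors with $N\ge N_0$ and $\log n\le L\le\min(s,1)N$, or zero if there are none. Proposition 2(b) says that $\varepsilon(s)\to0$. ∎

### 3.3 The sharpness of the estimate

Take $U_0=1-2|e_0\rangle\langle e_0|$ and phases uniform on $[0,e^{-L}]$, where $3\le L\le N$. Then $\|U-U_0\|\le2e^{-L}$, so $U$ has an eigenvalue within $2e^{-L}$ of $-1$. Its unit eigenvector satisfies $\|(U_0+1)\psi\|\le4e^{-L}$, that is, $\|\psi-a_0e_0\|\le2e^{-L}$. Hence

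$$h_\psi(z)\ge\tfrac12(1+|z|^2)^{-N/2}-2e^{-L}>0\qquad\text{for }|z|^2\le L/N.$$

This cap contains no root, and so, for every outcome,

$$\mathcal W(\psi)\ge\sqrt{L/N}.\tag{3.7}$$

Thus (3.2) is optimal throughout the range of $L$, up to the factor $\sqrt{\log\log N}$. By (3.3) and (3.7), the hypotheses of Theorem 1 guarantee equidistribution of the roots of all eigenvectors if and only if $L=o(N)$.

## 4 Smooth Classical Systems

### 4.1 A theorem concerning generic potentials

A classical system is given by functions that do not depend on $N$. We now show that such functions can supply the disorder for all $N$ at once.

Let $\Lambda$ be nondecreasing on $[0,\infty)$, with $\Lambda(\xi)\ge2\log(1+\xi)$. Let $g_1,g_2$ be independent, continuous, centered real Gaussian functions with covariance

$$\mathbb E\,g_i(x)g_i(y)=\int_0^\infty e^{-2\Lambda(\xi)}\cos\big(\xi(x-y)\big)\,d\xi.\tag{4.1}$$

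They are almost surely $C^\infty$ if $\Lambda(\xi)/\log\xi\to\infty$. Adding a constant to $\Lambda$ makes them as small as we wish. For each $N$, let $U_0$ be any deterministic unitary operator and $H_0$ any deterministic Hermitian operator, with $\sup_N\|H_0\|<\infty$. Put

$$U=e^{-ig_2(\tilde J)/\hbar}\,U_0\,e^{-ig_1(J_z)/\hbar},\qquad H=H_0+g_1(J_z)+g_2(\tilde J).\tag{4.2}$$

**Theorem 2.** *Suppose that $\Lambda(\xi)=o(\xi)$. Then almost surely, for each of the two operators (4.2), the maximum of $\mathcal W(\psi)$ over all eigenvectors tends to zero. Moreover, for all sufficiently large $N$ the spectrum is simple and*

$$\max_\psi\mathcal W(\psi)\le C\sqrt{\frac{\Lambda(2N)\log\log N}{N}}.\tag{4.3}$$

*Proof.* The eigenvalues of $J_z$ and of $\tilde J$ are $x_k=\hbar(k-N/2)\in[-1,1]$. For $N\ge4$ we have $\pi/\hbar\le2N$. Put $s=e^{-\Lambda(2N)}$. For real $b_k$,

$$\operatorname{Var}\sum_kb_kg_i(x_k)\ge s^2\int_0^{\pi/\hbar}\Big|\sum_kb_ke^{i\hbar k\xi}\Big|^2d\xi=\frac{\pi s^2}{\hbar}\sum_kb_k^2\ge s^2\sum_kb_k^2.$$

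So $(g_i(x_k))_k$ has the law of a sum of two independent Gaussian vectors, the second of which has independent entries of variance $s^2$. Condition on the first vector, for $i=1,2$, and absorb it into $U_0$ or $H_0$.

What remains is the model (3.1), with Gaussian variables of standard deviation $s/\hbar\ge s$ or $s$. Their densities, on the line or modulo $2\pi$, are at most $1+1/s\le e^L$, where $L=\Lambda(2N)+1$.

For large $N$ we have $\log n\le L\le N$, and almost surely $\|H\|\le e^L$ eventually. Since $e^{-L}\le N^{-2}$ is summable, Theorem 1 and the Borel–Cantelli lemma complete the proof. ∎

The choice

$$\Lambda(\xi)=2\log(1+\xi)\,\log\log(16+\xi)+\Lambda_0,\qquad\Lambda_0\ge0,\tag{4.4}$$

gives $C^\infty$ potentials for which, almost surely and for all large $N$,

$$\frac2{\sqrt N}\le\mathcal W(\psi)\le C\,\frac{\sqrt{\log N}\,\log\log N}{\sqrt N}\qquad\text{for every eigenvector }\psi.\tag{4.5}$$

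### 4.2 The example of the kicked top

The kicked top with torsion $V$ has the propagator

$$U_V=e^{-i\mu J_x/\hbar}\,e^{-iV(J_z)/\hbar}.\tag{4.6}$$

The model studied in [1, §4.2] has $V(x)=px^2/2$.

**Corollary.** *Let $\mu\in(0,\pi)$, let $V_0\in C^\infty[-1,1]$ be real, and let $V=V_0+g_1+g_2$ with $\Lambda$ as in (4.4). Almost surely, for all large $N$, every eigenstate of $U_V$ satisfies (4.5).*

*Proof.* Since $e^{-ig_2(\tilde J)/\hbar}R=Re^{-ig_2(J_z)/\hbar}$, the operator $U$ in (4.2) with $U_0=U_{V_0}$ equals $U_V$. ∎

The torsions for which (4.5) eventually holds are therefore dense in $C^\infty[-1,1]$, and prevalent in the sense of [20]. This is our meaning of "generic".

These tops keep an antiunitary symmetry. If $\mathsf K$ is complex conjugation in the basis $e_k$, then $\Theta=R\mathsf K$ satisfies $\Theta^2=1$ and $\Theta U_V\Theta=U_V^{-1}$. When the spectrum is simple, the roots of each eigenstate are thus symmetric about a great circle. In [1] roots were seen to accumulate on such lines, and it was suspected that their proportion tends to zero.

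For the tops of the Corollary this is true. By (4.5), no circle carries more than

$$C\sqrt{N\log N}\,\log\log N$$

roots of any eigenstate. For comparison, real Gaussian amplitudes give $\sqrt N$ real roots on average [21].

### 4.3 The role of analyticity

A time-independent system with one degree of freedom is integrable, yet Theorem 2 applies to it. Among smooth systems, uniformly spread roots are therefore not a sign of chaos. Analytic systems can behave differently.

**Proposition 3.** *For each $b>0$ there is $\epsilon_0>0$ with the following property. Let $g_1,g_2$ be real on $[-1,1]$, and holomorphic and bounded by $\epsilon_0$ in its complex $b$-neighbourhood. Then the ground states of $H=J_z+g_1(J_z)+g_2(\tilde J)$ satisfy $\liminf_N\mathcal W(\psi)>0$.*

*Proof.* We conjugate by an exponential weight, as in [22]. Let $E=e^{aS_z}$ with $a>0$. Since $EJ_\pm E^{-1}=e^{\pm a}J_\pm$ and $\|J_\pm\|\le2$,

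$$\|E\tilde JE^{-1}-\tilde J\|\le2(e^a-1).$$

Fix $a$ so that this is at most $b/4$. On the contour at distance $b/2$ from $[-1,1]$, the resolvent of $E\tilde JE^{-1}$ then has norm at most $4/b$. Put $G=g_1(J_z)+g_2(\tilde J)$. By Cauchy's formula, $\|G\|$ and $\|EGE^{-1}\|$ are at most $1/10$ for all $N$, if $\epsilon_0$ is small.

For large $N$ the ground energy satisfies $\lambda\le-4/5$. If $\psi$ is a unit ground state, $y=E\psi$ solves $(J_z-\lambda)y=-EGE^{-1}y$. Let $P$ be the spectral projector on $J_z\ge-1/2$. Then $\frac3{10}\|Py\|\le\frac1{10}\|y\|$, whence

$$\|y\|\le\tfrac32\|(1-P)y\|\le\tfrac32e^{-aN/4}.$$

Since $\psi(z)=e^{aN/2}y(e^{-a}z)$, property (i) gives

$$h_\psi(z)\le\tfrac32e^{aN/4}\Big(\frac{1+e^{-2a}|z|^2}{1+|z|^2}\Big)^{N/2}.$$

Thus $h_\psi\le\frac32e^{-aN/4}$ on a fixed cap $\mathcal B$ around $z=\infty$.

Suppose that $\mathcal W\to0$ along a subsequence. Up to an additive constant, $\frac1N\log h_\psi(z)$ equals $\frac1N\sum_j\log d(z,z_j)$, where $d$ is the chordal distance. The mean of the latter function over $\mathcal B$ tends to the constant $I=\int\log d(z,z')\,d\sigma(z')$. Its maximum is at most $I+o(1)$, as one sees by replacing $d$ with $\max(d,\eta)$ and then letting $\eta\to0$.

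So $\max\log h_\psi$ exceeds the mean of $\log h_\psi$ over $\mathcal B$ by only $o(N)$. This contradicts $\max h_\psi\ge n^{-1/2}$. ∎

For $\Lambda(\xi)=2\xi+\Lambda_0$, the functions (4.1) are holomorphic in the strip $|\operatorname{Im}x|<2$. When $\Lambda_0$ is large they satisfy the hypothesis of Proposition 3 with $b=1$, with probability close to one. For $H$, the condition $\Lambda(\xi)=o(\xi)$ in Theorem 2 therefore cannot be relaxed to $O(\xi)$.

## 5 Concluding remarks

The uniform distribution found in [1] for Gaussian vectors holds asymptotically for every eigenstate of a generic smooth kicked top, down to the Planck length up to logarithms. It requires only that the wave function have no deep holes. Disorder along two axes excludes such holes as soon as its densities are bounded by $e^{o(N)}$.

Three questions remain open here. We do not know whether the factor $\log\log N$ in (3.2) is necessary. We prove nothing about the local correlations of the roots, which may depend on the dynamics. Finally, a prescribed analytic torsion, such as the quadratic one, is outside the reach of the method.

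## Appendix A

We prove Lemma 1. Put $u=-\log h_\psi\ge0$. We may assume that $\delta$ is smaller than any fixed constant, because $\mathcal W\le\pi$ and the oscillation of $F$ is at most $C\sup|\Delta F|$.

**1.** Given a cap of radius $\delta$, choose a point in it where $u\le N\delta^2$, and rotate that point to $z=0$. The cap then lies in $\{|z|\le\tan\delta\}$. Since $\log|\psi(z)|$ is subharmonic, the mean of $u$ on a circle $|z|=\rho\le\tan\delta$ is at most

$$u(0)+\tfrac N2\log(1+\rho^2)\le2N\delta^2.$$

As $u\ge0$, its integral over the given cap is at most $CN\delta^4$. By covering, every cap $\mathcal B$ of radius $w\in[\delta,\pi]$ satisfies

$$\int_{\mathcal B}u\,d\sigma\le CN\delta^2w^2.\tag{A.1}$$

Taking $w=\pi$ and using (2.2) proves the second assertion.

**2.** Let $w=C_1\delta$ with $C_1\ge1$. Choose a smooth kernel $k(z,z')\ge0$ that depends only on the distance and vanishes at distances beyond $w$. We require $\int k(z,z')\,d\sigma(z)=1$, $|\nabla k|\le Cw^{-3}$ and $|\Delta k|\le Cw^{-4}$. Set

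$$\phi(z)=\frac2N\int k(z,z')u(z')\,d\sigma(z').$$

Since $\Delta_zk=\Delta_{z'}k$, Eq. (2.2) gives $\frac1N\sum_jk(z,z_j)=1-\Delta\phi(z)$. By (A.1),

$$|\nabla\phi|\le C\delta^2/w,\qquad|\Delta\phi|\le C\delta^2/w^2.$$

Fix $C_1$ so that $|\Delta\phi|\le1/2$.

**3.** We use Moser's flow [17]. For $0\le t\le1$ put $\varrho_t=1-(1-t)\Delta\phi$ and $Y_t=-\nabla\phi/\varrho_t$. Then $\partial_t\varrho_t+\operatorname{div}(\varrho_tY_t)=0$, so the time-one flow of $Y_t$ carries $\varrho_0\sigma$ to $\sigma$. It moves each point by at most $C\delta$. The images $\sigma_j$ of the measures $k(\cdot,z_j)\sigma$ show that $\mathcal W\le w+C\delta$. ∎

## Appendix B

We prove Proposition 1. Single out one of the $2n$ variables and call it $t$. Let $e$ be the corresponding basis vector and $P=|e\rangle\langle e|$. With the other variables fixed, the operator has one of the forms

$$X(t)=X(0)e^{-itP},\qquad X(t)=e^{-itP}X(0),\qquad X(t)=X(0)+tP.$$

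We take $t\in(0,2\pi)$ in the first two cases and $t\ne0$ in the third. The equation $X(t)\psi=\lambda\psi$ implies

$$(\lambda-X(0))\psi=c\,\langle e,\psi\rangle\,b,\tag{B.1}$$

with a scalar $c\neq0$. Here $b=X(0)e$ in the first case and $b=e$ in the others.

**1.** *The spectrum is almost surely simple.* Choose values of the variables that maximize the number of distinct eigenvalues. Suppose that an eigenvalue $\lambda$ has an eigenspace $\mathcal E$ of dimension $d\ge2$. Choose $e=e_k$ not orthogonal to $\mathcal E$, and in this step measure $t$ from the chosen value. Then $b$ is not orthogonal to $\mathcal E$ either.

Projecting (B.1) on $\mathcal E$ gives $\langle e,\psi\rangle=0$. So the $\lambda$-eigenspace of $X(t)$ is $\mathcal E\cap e^\perp$, of dimension $d-1\ge1$. By continuity, for small $t$ a new eigenvalue appears near $\lambda$, which contradicts maximality.

The discriminant is therefore a nonzero real-analytic function of the variables, and it vanishes on a null set.

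**2.** *First-order perturbation theory.* Suppose that the spectrum is simple. For a normalized eigenpair $(\lambda,\psi)$ define, summing over the other eigenpairs,

$$M=\tfrac12|\psi\rangle\langle\psi|+\sum\frac{\lambda}{\lambda-\lambda'}|\psi'\rangle\langle\psi'|\quad\text{for }U,$$

$$M=\tfrac i2|\psi\rangle\langle\psi|+\sum\frac{i}{\lambda-\lambda'}|\psi'\rangle\langle\psi'|\quad\text{for }H.$$

In the first case all eigenvalues of $M$ have real part $1/2$, so $M+M^*=1$. In the second case $M+M^*=0$, and the eigenvalues of $M$ have modulus at least $e^{-L}/2$ if $\|H\|\le e^L$. Thus (3.5) holds.

Write $M^\sharp=M^*$ if $t$ is one of the $\omega_k$, and $M^\sharp=M$ if it is one of the $\tilde\omega_k$. In the three cases $\dot X$ equals $-iXP$, $-iPX$ and $P$. The usual formulas are $\dot\lambda=\langle\psi,\dot X\psi\rangle$ and, modulo $\mathbb C\psi$,

$$\dot\psi=\sum\frac{\langle\psi',\dot X\psi\rangle}{\lambda-\lambda'}\,\psi'.$$

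For $U$, the eigenvalue of $M^*$ on $\psi'$ is $-\lambda'/(\lambda-\lambda')$. In all cases we obtain

$$|\dot\lambda|=m(e)^2,\qquad\dot\psi=\pm i\langle e,\psi\rangle M^\sharp e\pmod{\mathbb C\psi}.\tag{B.2}$$

When $m(e)>0$, the ratio $r_v=\langle v,\psi\rangle/\langle e,\psi\rangle$ therefore satisfies

$$|\dot r_v|=|\langle v,M^\sharp e\rangle-\gamma r_v|,\qquad\gamma=\langle e,M^\sharp e\rangle.\tag{B.3}$$

**3.** *The logarithmic derivative is seldom large.* Put $K_1=e^{11L}$ and fix $v\in\mathcal V$. Call $t$ *bad* if $X(t)$ has simple spectrum and some eigenvector satisfies $m(e)\ge\tau_*$ and $|\dot r_v|>K_1|r_v|$.

Suppose that $m(e)>0$ and that $\lambda$ is not an eigenvalue of $X(0)$. Then (B.1) gives $r_v=p(\lambda)/q(\lambda)$, with $q(\lambda)\ne0$, where

$$p(\lambda)=\langle v,\operatorname{adj}(\lambda-X(0))\,b\rangle,\qquad q(\lambda)=\langle e,\operatorname{adj}(\lambda-X(0))\,b\rangle.$$

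Here $\operatorname{adj}$ is the adjugate matrix. These polynomials have degree less than $n$ and do not depend on $t$.

A branch with $m(e)>0$ has $\dot\lambda\ne0$, so it meets any given finite set for only countably many $t$. We discard the $t$ at which such a branch meets the spectrum of $X(0)$. If $p$ or $q$ vanishes identically, no bad $t$ remains. Otherwise we also discard the $t$ at which it meets a root of $p$. For the remaining $t$,

$$|\dot r_v/r_v|\le m(e)^2\sum_{\lambda_*}|\lambda-\lambda_*|^{-1},$$

where $\lambda_*$ runs over the fewer than $2n$ roots of $pq$.

Put $s=2n/K_1$. At a bad $t$, some branch and some root satisfy both $|\lambda-\lambda_*|<s\,m(e)^2$ and $\tau_*^2\le m(e)^2\le1$. By (B.2), this implies $|\dot\lambda|\,\chi(\lambda-\lambda_*)\ge1$, where

$$\chi(y)=\min\big(\tau_*^{-2},\,s/|y|\big)\,\mathbf 1_{\{|y|<s\}}.$$

Let $\Gamma$ be the unit circle for $U$ and the real line for $H$. A point $\lambda\in\Gamma$ outside the spectrum of $X(0)$ is an eigenvalue of $X(t)$ for at most one $t$. Indeed, $\det(\lambda-X(t))$ is an affine function of $e^{-it}$, or of $t$, and is not identically zero. Summing over the branches and changing variables from $t$ to $\lambda$, we find

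$$|\{t\text{ bad}\}|\le\sum_{\lambda_*}\int_\Gamma\chi(\lambda-\lambda_*)\,|d\lambda|\le2n\cdot Cs\,(1+\log\tau_*^{-2})\le\frac{Cn^4}{K_1}.$$

Multiply by the density bound $e^L$, and sum over the $2n$ variables and the at most $n^3$ vectors $v$. Since $n\le e^L$, the probability that any bad case occurs is at most $Ce^{-2L}\le e^{-L}$.

**4.** *Conclusion.* Outside this event, $|\dot r_v|\le K_1|r_v|$ for all $v\in\mathcal V$ whenever $m(e)\ge\tau_*$. Squaring (B.3) and summing over $v=e_0,\dots,e_N$ gives

$$\Big\|M^\sharp e-\frac{\gamma\,\psi}{\langle e,\psi\rangle}\Big\|\le\frac{K_1}{m(e)}.$$

Take the scalar product with $\psi$. Since $|\langle\psi,M^\sharp e\rangle|=m(e)/2$, we get $|\gamma|\le K_1+1$. Returning to (B.3),

$$|\langle v,M^\sharp e\rangle|\le(2K_1+1)|r_v|\le K\,m(v)/m(e).$$

This is (3.6). ∎

## Appendix C

We prove Proposition 2. For $A,B\subset\{0,\dots,N\}$, let $\Pi_A$ and $\tilde\Pi_B$ be the projectors on the spans of $\{e_k\}_{k\in A}$ and $\{f_k\}_{k\in B}$. Say that a subspace $\mathcal Y$ is *concentrated on $(A,B)$* if

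$$\|(1-\Pi_A)y\|\le n^{-3}\|y\|,\qquad\|(1-\tilde\Pi_B)y\|\le n^{-3}\|y\|\qquad(y\in\mathcal Y).$$

**1.** *An uncertainty principle.* We claim that there are $\kappa,c_0\in(0,1)$, depending only on $\mu$, with the following property. If $\mathcal Y$ is concentrated on $(A,B)$ and $a=\max(|A|,|B|)/n$, then

$$\dim\mathcal Y\le\min(|A|,|B|),\qquad\dim\mathcal Y\le n\,\Phi(a),\tag{C.1}$$

where

$$\Phi(a)=\min\big\{a-\kappa a(1-a),\;c_0(a/c_0)^{6/5}\big\}.$$

The first bound holds because both projectors are injective on $\mathcal Y$. It settles the cases $a=0$ and $a=1$. In the other cases, enlarge the sets so that $|A|=|B|=an$.

Following the Hilbert–Schmidt argument of Donoho and Stark [19], put

$$T=\operatorname{tr}(\Pi_A\tilde\Pi_B)=\|\tilde\Pi_B\Pi_A\|_{\rm HS}^2.$$

On $\mathcal Y$ we have $\|\tilde\Pi_B\Pi_Ay\|\ge(1-2n^{-3})\|y\|$. Hence

$$\dim\mathcal Y\le T+4n^{-2}.\tag{C.2}$$

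Under conjugation by rotations, the space of $n\times n$ matrices is an orthogonal sum of irreducible subspaces of spins $j=0,\dots,N$. Each contains a diagonal matrix $t_j$ of unit Hilbert–Schmidt norm, its vector of weight zero. The $t_j$ form an orthonormal basis of the diagonal matrices, with $t_0=n^{-1/2}\cdot1$. The matrix element $\langle t_j,Rt_jR^{-1}\rangle$ is the Legendre polynomial $\mathsf P_j(\cos\mu)$. Since $\tilde\Pi_B=R\Pi_BR^{-1}$,

$$T=\sum_{j=0}^N\mathsf P_j(\cos\mu)\,\langle\Pi_A,t_j\rangle\langle t_j,\Pi_B\rangle.\tag{C.3}$$

For $j\ge1$ we have $|\mathsf P_j(\cos\mu)|<1$. Bernstein's inequality [23, Theorem 7.3.3] also gives $|\mathsf P_j(\cos\mu)|\le(j\sin\mu)^{-1/2}$. So $2\kappa:=1-\sup_{j\ge1}|\mathsf P_j(\cos\mu)|$ is positive. Separating $j=0$ and applying the Cauchy–Schwarz inequality,

$$T/n\le a^2+(1-2\kappa)a(1-a)=a-2\kappa a(1-a).\tag{C.4}$$

Next, complete $t_j$ to an orthonormal basis $\{t_{jl}\}_l$ of its irreducible subspace. The operator $\sum_lt_{jl}^*t_{jl}$ commutes with rotations and has trace $2j+1$. By Schur's lemma it equals $(2j+1)/n$ times the identity. The entries of $t_j$ are thus at most $\sqrt{(2j+1)/n}$ in modulus.

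The terms of (C.3) with $j<j_0$ therefore contribute at most $na^2j_0^2$. By Cauchy–Schwarz, the others contribute at most $na(j_0\sin\mu)^{-1/2}$. The choice $j_0=\lceil a^{-2/5}\rceil$ gives

$$T/n\le\big(4+(\sin\mu)^{-1/2}\big)a^{6/5}.\tag{C.5}$$

For $1/n\le a\le1-1/n$ and large $n$, the quantity $4n^{-3}$ is smaller than both $\kappa a(1-a)$ and $a^{6/5}$. So (C.2), (C.4) and (C.5) prove (C.1), with $c_0=(5+(\sin\mu)^{-1/2})^{-5}$.

**2.** *One step of propagation.* Let $\psi$ be $L$-regular. Define

$$A(\tau)=\{k:m(e_k)\ge\tau\},\qquad B(\tau)=\{k:m(f_k)\ge\tau\},$$

$$\alpha(\tau)=\tfrac1n\max\big(|A(\tau)|,|B(\tau)|\big),\qquad\beta(\tau)=\tfrac1n\max\big(|A(\tau)^c|,|B(\tau)^c|\big).$$

Put $\theta=e^{-28L}$, so that $nK^2\theta\le n^{-3}$. We claim that, for $\tau\ge\tau_*$,

$$\alpha(\tau)\le\Phi(\alpha(\theta\tau)),\qquad\beta(\theta\tau)\le1-\alpha(\tau),\qquad\beta(\theta\tau)\le\Phi(\beta(\tau)).\tag{C.6}$$

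Write $A,B$ for the sets at level $\tau$, and $A'\supset A$, $B'\supset B$ for those at level $\theta\tau$. Let $v$ be any $e_l$ with $l\notin A'$, or any $f_l$ with $l\notin B'$. By (3.6),

$$|\langle v,M^*e_k\rangle|\le K\theta\quad(k\in A),\qquad|\langle v,Mf_k\rangle|\le K\theta\quad(k\in B).\tag{C.7}$$

If $y=M^*x$ with $x\in\operatorname{Ran}\Pi_A$, then by (3.5)

$$|\langle v,y\rangle|\le\sqrt n\,K\theta\|x\|\le\sqrt n\,K^2\theta\|y\|.$$

So $M^*\operatorname{Ran}\Pi_A$, which has dimension $|A|$, is concentrated on $(A',B')$. The same is true of $M\operatorname{Ran}\tilde\Pi_B$, which has dimension $|B|$. The two bounds in (C.1) now give the first two inequalities of (C.6).

For the third inequality we read (C.7) in the opposite direction. Since $M+M^*$ is scalar, the matrix elements of $M$ and $M^*$ between orthogonal vectors differ only in sign. For $l\notin A'$ it follows that

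$$\begin{aligned}|\langle e_k,M^*e_l\rangle|&=|\langle e_l,M^*e_k\rangle|\le K\theta&&(k\in A),\\ |\langle f_k,M^*e_l\rangle|&=|\langle e_l,Mf_k\rangle|\le K\theta&&(k\in B).\end{aligned}$$

As before, $M^*\operatorname{Ran}(1-\Pi_{A'})$ is then concentrated on $(A^c,B^c)$. Likewise, for $l\notin B'$,

$$\begin{aligned}|\langle e_k,Mf_l\rangle|&=|\langle f_l,M^*e_k\rangle|\le K\theta&&(k\in A),\\ |\langle f_k,Mf_l\rangle|&=|\langle f_l,Mf_k\rangle|\le K\theta&&(k\in B).\end{aligned}$$

So $M\operatorname{Ran}(1-\tilde\Pi_{B'})$ is also concentrated on $(A^c,B^c)$. Applying (C.1) to these two subspaces completes the proof of (C.6).

We record a consequence. If $\alpha(\tau)\ge a$ and $\alpha(\theta\tau)\le1-a'$, the first inequality gives $\alpha(\theta\tau)\ge\alpha(\tau)+\kappa aa'$. Iterating this and then using the second inequality, we find for all $a,a'\in(0,1)$ an integer $\ell=\ell(a,a',\mu)$ such that

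$$\alpha(\tau)\ge a\ \text{ and }\ \theta^\ell\tau\ge\tau_*\quad\Longrightarrow\quad\beta(\theta^\ell\tau)\le a'.\tag{C.8}$$

**3.** *Proof of (a).* Let $\alpha_j,\beta_j$ be the values at the level $\tau_j=n^{-1/2}\theta^j$. We shall use only $j\le C\log\log N$. Since $L\le N$, all these levels exceed $\tau_*$ for large $N$.

Normalization gives $\alpha_0\ge1/n$. By (C.6), $\alpha_{j+1}/c_0\ge(\alpha_j/c_0)^{5/6}$, and hence

$$\alpha_j/c_0\ge n^{-(5/6)^j}.$$

So $\alpha_j\ge c_0/2$ after $O(\log\log N)$ steps. By (C.8), a bounded number of further steps gives $\beta_j\le c_0/2$. From then on, the last inequality of (C.6) yields

$$\beta_{j+i}/c_0\le2^{-(6/5)^i}.$$

After $O(\log\log N)$ more steps, $\beta$ is less than $1/n$, and so it is zero. We have shown that $m(e_k)\ge e^{-CL\log\log N}$ for every $k$.

Finally, let $v\in\mathcal V$. Since $\|Mv\|\ge1/K$, some $k$ satisfies $|\langle v,M^*e_k\rangle|\ge1/(K\sqrt n)$. By (3.6), $m(v)\ge m(e_k)/(K^2\sqrt n)$. This proves (a).

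**4.** *Proof of (b): a deep hole forces sparseness.* Suppose that $L/N\to0$ while $\mathcal W$ stays bounded away from zero. Then $N\to\infty$, and both $K$ and $1/\theta$ are $e^{o(N)}$. By Lemma 1 and compactness, along a subsequence there are a fixed open cap $\mathcal B$ and a fixed $c>0$ such that $h_\psi\le e^{-cN}$ on $\mathcal B$. We claim that

$$\alpha(e^{-cN/8})\to0.\tag{C.9}$$

Suppose instead that this quantity is at least $a>0$ along a further subsequence. Let $\zeta\in\mathcal N$ be nearest to the centre of $\mathcal B$. Fix $\rho\in(0,1)$ so small that $\rho^2\le c/2$ and that $R_\zeta\{|z|\le\rho\}\subset\mathcal B$ for large $N$. Fix $a'\in(0,1)$ with $a'\log(1/\rho)\le c/8$.

Put $\tau=e^{-cN/4}$. By (C.8), $|A(\tau)^c|\le a'n$ for large $N$. On the other hand, Cauchy's inequality for the polynomial of $R_\zeta^{-1}\psi$ gives

$$m(R_\zeta e_j)\le\rho^{-j}(1+\rho^2)^{N/2}e^{-cN}\le e^{-cN/2}\qquad(0\le j\le a'n).$$

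There are more than $a'n$ of these orthonormal vectors $R_\zeta e_j$. Their span therefore contains a unit vector $v$ with $\langle e_k,Mv\rangle=0$ for all $k\notin A(\tau)$. For $k\in A(\tau)$, applying (3.6) to each $R_\zeta e_j$ gives $|\langle e_k,Mv\rangle|\le\sqrt n\,Ke^{-cN/4}$. Hence

$$1/K\le\|Mv\|\le nKe^{-cN/4},$$

which is impossible for large $N$. This proves (C.9).

**5.** *Proof of (b): sparseness excludes a deep hole.* We use Turán's lemma (see [24]). It states that a trigonometric polynomial $Q$ with at most $s$ nonzero terms satisfies, for every arc $I$,

$$\max|Q|\le(C/|I|)^{s}\max_I|Q|,$$

where $C$ is an absolute constant, independent of the frequencies.

Let $\mathcal O$ be the set of points having a neighbourhood on which $\limsup\frac1N\log\sup h_\psi<0$ along our subsequence. It contains $\mathcal B$.

By (C.9), $\psi$ is within $\sqrt n\,e^{-cN/8}$ of a vector $\psi_1$ with $o(N)$ nonzero coordinates in the basis $e_k$. By (i), $|h_\psi-h_{\psi_1}|$ is exponentially small everywhere. On each parallel, $h_{\psi_1}$ is the modulus of a trigonometric polynomial with $o(N)$ terms. Turán's lemma therefore extends exponential smallness from a fixed coordinate rectangle to the whole band of parallels through it, at the cost of a factor $e^{o(N)}$.

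Thus $\mathcal O$ is invariant under rotations about the axis of $J_z$. The same argument in the basis $f_k$ shows that it is invariant under rotations about the axis of $\tilde J$. Since $0<\mu<\pi$, these rotations generate $SO(3)$, and $\mathcal O$ is the whole sphere.

By compactness, $\max h_\psi$ is then exponentially small. This contradicts $\int h_\psi^2\,d\sigma=1/n$ and proves (b). ∎
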